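# A branch-and-cut lower bound for matching with pair restrictions in the pair variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The matroid parity problem for a matching matroid is solved in polynomial time by one matching computation in an auxiliary graph. Its standard integer program has one variable for each of the $n$ pairs and makes no reference to that graph. We show, with no complexity assumption, that branch-and-cut in these variables can need $2^{n^\delta}$ steps to prove optimality, for an absolute constant $\delta>0$. The bound allows arbitrary coefficients, branching on any linear inequality, and any cut that follows from two earlier inequalities. It therefore covers Chvátal–Gomory and split cuts. It holds with unit weights on forests whose components have at most 25 nodes, where $O(n)$ constraints describe the linear relaxation. Once a continuous variable is added for each edge, $n/3$ split cuts solve the same instances. For a second family of forests, any $2^{n^\delta}$ valid inequalities in the pair variables may be supplied in advance, and the bound still holds for some 0/1 weights.

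**Keywords** Matching matroid · Matroid parity · Pair restrictions · Branch-and-cut · Split cuts · Extended formulation

## 1 Introduction

Consider a bipartite graph $G=(S\cup R,E)$. The subsets of $S$ that can be covered by a matching are the independent sets of the *matching matroid* (or transversal matroid) of $G$. We denote its rank function by $\rho$. Suppose that $S$ is partitioned into a set $P$ of $n$ pairs, and that each pair $p$ has a weight $\pi_p$. A set of pairs is *feasible* if its union is independent, and the *matroid parity* problem asks for a feasible set of maximum weight. The standard integer program maximizes $\pi x$ over $x\in\{0,1\}^P$ subject to the *rank inequalities*

$$\sum_{p\in P}|p\cap S'|\,x_p\le \rho(S')\qquad\text{for all } S'\subseteq S. \tag{1}$$

Tong et al. [18] solved this problem, for all gammoids, by a reduction to weighted matching. Hochbaum and Levin [12] extended the reduction to edge weights and an arbitrary reward function on each pair. They also proved that the variants with node triples and with edge pairs are NP-hard. Iwata and Kobayashi [13] solved weighted matroid parity for linearly represented matroids.

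Less is known about the integer program. Kaparis et al. [14] showed that for a laminar matroid its integer hull is affinely congruent to a perfect $b$-matching polytope. Lee et al. [15] proved lower bounds on integrality gaps and on the number of Sherali–Adams rounds for relaxations of matroid parity. Bounds on gaps and rounds leave open whether polynomially many well chosen cuts and branchings always suffice.

Superpolynomial lower bounds on the number of cuts or branchings are known for other programs. Some of them rely on the program having exponentially many constraints [4,6]. For programs of polynomial size, such bounds were proved by Pudlák [16] for Chvátal–Gomory cuts, by Dash [5] for split cuts, and by Gläser and Pfetsch [10] for general branching. Their main example encodes a graph with a large clique and a coloring with too few colors. Garg et al. [9] gave a general method for producing hard programs. We know of no such bound for a polynomial size formulation of matroid parity.

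In this work we prove one, in the following model. A *refutation* of a system $\mathcal F$ of linear inequalities in $x$ is a rooted binary tree that obeys three rules.

- The inequalities of $\mathcal F$ are available at every node. A node may repeatedly *derive* an inequality from at most two available ones, provided that every 0/1 vector satisfying these premises satisfies the conclusion. The conclusion is then available at the node and its descendants.
- An inner node ends by *branching*. Each of its two children receives one more inequality, and every 0/1 vector must satisfy exactly one of the two. The usual choice is $ax\le b$ and $ax\ge b+1$, with $a$ and $b$ integral.
- A leaf ends by deriving $0\le-1$.

The first rule is that of semantic cutting planes [7]. All coefficients are arbitrary reals, and the *size* of a refutation is its number of derived inequalities. For integer weights with optimal value $\nu$, a *proof of optimality from* $\mathcal F$ is a refutation of $\mathcal F\cup\{\pi x\ge\nu+1\}$.

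We construct instances with unit weights for which every proof of optimality from (1) has size at least $2^{n^\delta}$ (Theorem 7). The graph $G$ is a forest with components of at most 25 nodes, and its matroid is also graphic. With components of at most 73 nodes, (1) can be replaced by any system of at most $2^{n^\delta}$ valid inequalities, provided that the 0/1 weights are chosen after the system (Theorem 10). The constant $\delta>0$ is small, and we do not optimize it.

### 1.1 Motivation

The algorithms of [12,18] work in an auxiliary graph that contains the edges of $G$, although in matroid parity these edges carry no weight. One may hope to dispense with this graph and give the program (1) to a general purpose method. For the two problems that matroid parity unifies, short proofs of optimality do exist. Matroid intersection needs no cuts, and matching needs at most $n$ blossom inequalities for each objective [17]. For perfect matching there is even a polynomial cutting plane algorithm [3]. Our results show that this hope fails for the simplest case of the problem of [12], with no edge weights and with all-or-nothing rewards equal to one.

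Let us explain why the model captures branch-and-cut with split cuts, which include Chvátal–Gomory and Gomory mixed integer cuts. Suppose that a cut is valid for the current linear program on both sides of a disjunction $ax\le b$ or $ax\ge b+1$. By linear programming duality, for each side there is a nonnegative combination of at most $n+1$ current constraints that implies the cut on that side. The cut follows from these two combinations, so it is derived in $O(n)$ steps. At a pruned node, the linear program together with $\pi x\ge\nu+1$ is infeasible, and $0\le-1$ is derived in $O(n)$ steps. Hence a run with $N$ tree nodes and split cuts in total gives a proof of size $O(nN)$. The model does not allow new variables, or cuts justified only by a separate combinatorial argument.

#### 1.1.1 Paper outline

In Sect. 2 we construct the instances, and in Sect. 3 we prove the lower bound. In Sect. 4 we show that edge variables make the instances easy. In Sect. 5 we treat other formulations in the pair variables.

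We use the lifting theorem of [9] as a black box. Its application to conservation laws goes back to Göös et al. [11]. Lemma 4 follows the method of Ben-Sasson and Wigderson [1]. Our treatment of branching adapts the recursion on the smaller subtree of Fleming et al. [8] and the binary search of [10]. The new ingredients are the encoding by pair restrictions in Sect. 2 and the random restriction in Sect. 5.

## 2 Constructing the instances from a flow problem on the torus

Given a loopless multigraph $H=(V,F)$, we define an instance $I(H)$ with $3|F|$ pairs. The side $R$ has a node $h_v$ for each $v\in V$, and three nodes $r_e,r_{e,u},r_{e,v}$ for each edge $e=[u,v]$. For each edge $e$ and each end $v$ of $e$, the side $S$ has three nodes:

- $s_{e,v}$, adjacent to $h_v$ and $r_{e,v}$;
- $s'_{e,v}$, adjacent only to $r_{e,v}$;
- $s''_{e,v}$, adjacent only to $r_e$.

The three pairs of the edge $e=[u,v]$ are

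$$p_e=\{s'_{e,u},s'_{e,v}\},\qquad p_{e,u}=\{s_{e,u},s''_{e,u}\},\qquad p_{e,v}=\{s_{e,v},s''_{e,v}\}.$$

We denote their variables by $x_e,x_{e,u},x_{e,v}$.

**Lemma 1** *The instance $I(H)$ satisfies the following.*

1. *A set $X$ of pairs is feasible if and only if no edge $e=[u,v]$ has $p_{e,u},p_{e,v}\in X$, and each $v\in V$ is an end of at most one edge $e$ with $p_e,p_{e,v}\in X$.*
2. *A feasible set has at most $|F|+|V|$ pairs.*
3. *If $H$ has maximum degree $d\ge1$, then $G$ is a forest whose components have at most $3d+1$ nodes, and its matroid is graphic.*

*Proof* The component of $r_e$ is the path $s''_{e,u},r_e,s''_{e,v}$, and only one of its ends can be matched. The component of $h_v$ consists of the paths $h_v,s_{e,v},r_{e,v},s'_{e,v}$ for the edges $e$ at $v$. If one node of $S$ is chosen on such a path, it can be matched to $r_{e,v}$. If both are chosen, then $h_v$ is needed. This proves the first claim.

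The two types of components have the cycle matroids of two parallel edges and of $K_{2,\deg v}$, respectively, which gives the third claim. Finally, an edge contributes at most two pairs to a feasible set, and by the first claim at most $|V|$ edges contribute two. □

We obtain $H$ from a search problem. Let $k\ge3$. The *torus* has node set $\mathbb Z_k^2$, and arcs from each node $t$ to $t+(1,0)$ and $t+(0,1)$. Number its arcs $1,\dots,q$, where $q=2k^2$, and let $o=(0,0)$. For $z\in\{0,1\}^q$, the *excess* of $t$ is

$$\mathrm{ex}_t(z)=\sum_{i\text{ enters }t}z_i-\sum_{i\text{ leaves }t}z_i+\mathbf 1_{t=o}.$$

The excesses sum to 1. In the problem FLOW the input is $z$, and an *answer* is a node of positive excess.

Next, let $m=q^C$, where $C$ is the constant of Theorem 3 below. Put

$$A=\{1,\dots,m\}^q,\qquad B=\{0,1\}^{q\times m},\qquad \Omega=A\times B.$$

The *lifted* version of a search problem on $\{0,1\}^q$ has inputs $(\alpha,\beta)\in\Omega$. Its answers are those of the vector $z$ with $z_i=\beta_{i,\alpha_i}$. A *rectangle* is a set $A'\times B'\subseteq\Omega$. A *view* of the torus node $t$ is a rectangle obtained by fixing $\alpha_i$ and the bit $\beta_{i,\alpha_i}$ for the four arcs $i$ at $t$. The $16m^4$ views of $t$ partition $\Omega$, and $\mathrm{ex}_t$ is constant on each of them.

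For an arc $i$ and $1\le j\le m$, let $\Omega_{i,j}$ be the rectangle defined by $\alpha_i=j$ and $\beta_{i,j}=1$. If $t$ is an end of $i$, then $\Omega_{i,j}$ can be partitioned into views of $t$ by repeatedly splitting a rectangle into two. We first split the side $A$ until the four relevant entries of $\alpha$ are fixed, and then split the side $B$ on the selected bits. In the same way, $\Omega$ can be partitioned into the views of $o$.

We turn these splitting trees into a directed network whose arcs are labeled by rectangles. An arc *carries flow* on an input if the input lies in its rectangle. Each rectangle of a tree becomes an arc, and each split becomes a node.

- In the tree of $\Omega_{i,j}$ at the head of $i$, the arcs are directed toward the views. In its tree at the tail of $i$, they are directed away from the views. The two trees share the arc $\Omega_{i,j}$.
- In the tree of $\Omega$ at $o$, the arcs are directed toward the views. The arc $\Omega$ starts at a new node, the *source*.

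Each arc labeled by a view still has a loose end. For a fixed view of $t$, the number of loose heads minus the number of loose tails is the value of $\mathrm{ex}_t$ on this view. We join as many of these heads and tails as possible, one head to one tail at a new node. Each remaining loose end gets a new node of its own. The node of a remaining head is called a *sink*, and it receives the label $t$.

The network has $O(k^2m^4)$ nodes, each incident with one, two or three arcs. At most two arcs leave a node, and if there are two, their rectangles are disjoint. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the arcs that carry flow into and out of $v$. On every input,

$$\mathrm{in}(v)+\mathbf 1_{v\text{ is the source}}\le \mathrm{out}(v)\qquad\text{unless } v \text{ is a sink.} \tag{2}$$

Sinks are created only for views of positive excess. Thus, if flow enters a sink, its label is an answer.

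We now define $H$. On every input, each edge of $H$ will *point* to one of its ends, and will be either *active* or inactive. The nodes of $H$ are those of the network, and there are three kinds of edges.

First, every arc gives an edge. Let the arcs leaving $v$ have rectangles $A_j\times B_j$. There are at most two and they are disjoint, so the sets $A_j$ are pairwise disjoint or the sets $B_j$ are. In the first case, the edge of arc $j$ is active when $\alpha\in A_j$. It points to the head of the arc when $\beta\in B_j$, and to $v$ otherwise. If the first case does not apply, we exchange the roles of $\alpha$ and $\beta$. Either way, at most one of these edges is active.

Second, every node $v$ gets a *filler* edge, parallel to some arc incident with $v$. It always points to $v$, and it is active exactly when no edge of an arc leaving $v$ is active.

Third, there is one more edge parallel to the arc $\Omega$. It is always active and always points to the source.

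A node is *overloaded* on an input if at least two active edges point to it.

**Lemma 2** *The multigraph $H=(V,F)$ has $O(k^2m^4)$ edges and maximum degree at most 8, and the following hold.*

1. *For each edge, its activity depends on only one of $\alpha,\beta$, and its direction depends on only one of $\alpha,\beta$.*
2. *On every input, exactly $|V|+1$ edges are active.*
3. *A node that is overloaded on an input is a sink, and its label is an answer for that input.*
4. *The largest feasible sets of $I(H)$ have $|F|+|V|$ pairs.*

*Proof* A node is incident with at most three edges of the first kind, four fillers, and one edge of the third kind. The first claim is immediate from the definitions. For every $v$, exactly one edge is active among its filler and the edges of the arcs leaving it. Together with the edge of the third kind, this gives the second claim.

The edge of an arc is active and points to the head precisely when the arc carries flow. Hence the number of active edges pointing to $v$ is

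$$\mathrm{in}(v)+\bigl(1-\mathrm{out}(v)\bigr)+\mathbf 1_{v\text{ is the source}}.$$

By (2), this exceeds 1 only at a sink that receives flow, which proves the third claim.

For the last claim, take $p_e$ and $p_{e,v}$ whenever $e$ is the filler of $v$, and take one pair of every other edge. By Lemma 1, this set is feasible and of maximum size. □

Every input defines a vector $x(\alpha,\beta)\in\{0,1\}^P$. We set $x_e=1$ if and only if $e$ is active, and $x_{e,v}=1$ if and only if $e$ points to $v$, whether or not it is active. By Lemma 2, each coordinate depends on only one of $\alpha,\beta$, and the coordinates sum to $|F|+|V|+1$.

## 3 Bounding the size of a proof of optimality

A *dag* for a search problem is a rooted acyclic digraph of out-degree at most two, with a set of inputs at each node. The root has the set of all inputs. The set of an inner node is contained in the union of the sets of its children. The inputs in the set of a leaf have a common answer.

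The *width* of a problem on $\{0,1\}^q$ is the least $w$ for which there is a dag whose sets are subcubes, each fixing at most $w$ coordinates. A *triangle* is a subset of $\Omega$ of the form $\{(\alpha,\beta):f(\alpha)<g(\beta)\}$, for real functions $f$ and $g$. We use the following result.

**Theorem 3** (Garg et al. [9]) *There are a constant $\varepsilon>0$ and a positive integer $C$ such that the following holds for all sufficiently large $q$ and $m=q^C$. Consider a search problem on $\{0,1\}^q$ in which every input has an answer, and let $w$ be its width. Then every dag of triangles for its lifted version has at least $q^{\varepsilon w}$ nodes.*

**Lemma 4** *The width of* FLOW *is at least $k/3$.*

*Proof* Regard $z$ as an orientation of the torus, in which arc $i$ is reversed if $z_i=0$. Then $\mathrm{ex}_t(z)$ is the in-degree of $t$, minus 2, plus $\mathbf 1_{t=o}$. For a set $U$ of torus nodes, let $d(U)$ be the number of arcs with exactly one end in $U$. Let $d^-_z(U)$ be the number of these arcs that $z$ orients into $U$. Since the torus is 4-regular,

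$$\sum_{t\in U}\mathrm{ex}_t(z)=d^-_z(U)-\frac{d(U)}2+\mathbf 1_{o\in U}. \tag{3}$$

For a subcube $Q$, let $\mu(Q)$ be the least size of a set $U$ that contains an answer for every $z\in Q$. We claim that if $Q$ is nonempty and $U$ attains $\mu(Q)$, then $Q$ fixes at least $d(U)/2$ coordinates.

Choose $z\in Q$ minimizing $\sum_{t\in U}\max\{0,\mathrm{ex}_t(z)\}$, and choose $t_0\in U$ of positive excess. Call an arc *free* if $Q$ does not fix it. Let $U'$ be the set of nodes from which $t_0$ is reachable along free arcs, as oriented by $z$. Reversing such a path from $t\ne t_0$ moves one unit of excess from $t_0$ to $t$. By the choice of $z$, every node of $U'$ therefore lies in $U$ and has nonnegative excess. So the total excess of $U'$ is positive.

No free arc is oriented into $U'$. By (3), the total excess of $U'$ is thus positive on all of $Q$, and the minimality of $U$ gives $U'=U$. Now (3) yields $d^-_z(U)\ge d(U)/2$. All arcs counted by $d^-_z(U)$ are fixed, and the claim follows.

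Consider a dag of subcubes for FLOW. At the root the claim gives $d(U)=0$, so $\mu=k^2$. At a leaf $\mu\le1$, and at an inner node $\mu$ is at most the sum of its values at the children. Hence some subcube of the dag has a minimum set $U$ with $k^2/3<|U|\le2k^2/3$.

Call a row or a column of the torus *mixed* if it meets both $U$ and its complement. If one row lies inside $U$ and another outside, then all $k$ columns are mixed. Otherwise the mixed rows cover $U$ or cover its complement, so there are at least $k/3$ of them. Each mixed row or column contributes at least 2 to $d(U)$. Thus $d(U)/2\ge k/3$. □

We next convert a refutation into a dag of triangles. As $\Omega$ is finite, the complement of a triangle is a triangle. So is the intersection of a triangle with a rectangle $A'\times B'$: make $f$ very large outside $A'$, and $g$ very small outside $B'$.

Let $\mathcal T$ be a family of triangles. A *covering sequence over* $\mathcal T$ is a sequence of triangles, each contained in a union of at most two sets that belong to $\mathcal T$ or appear earlier. All logarithms below have base 2, and we put $\ell=\lceil\log(|A|+1)\rceil=O(k^2\log k)$. The following lemma removes one branching.

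**Lemma 5** *Let $\Delta$ be a triangle. If a covering sequence of length $L$ over $\mathcal T\cup\{\Omega\setminus\Delta\}$ ends with $\Omega$, then some covering sequence of length at most $3\ell L$ over $\mathcal T$ ends with $\Delta$.*

*Proof* Write $\Delta=\{f(\alpha)<g(\beta)\}$. Replace each value $y$ of $f$ or $g$ by $|\{\alpha'\in A:f(\alpha')<y\}|$. This preserves $\Delta$, and the values are now $\ell$-bit integers. Let $f_i$ and $g_i$ be the integers formed by the $i$ leading bits, and put $\Delta_i=\{f_i(\alpha)<g_i(\beta)\}$. Then $\Delta_0=\emptyset$, $\Delta_\ell=\Delta$, and

$$\Delta_i=\Delta_{i-1}\cup\bigl(\{f_{i-1}(\alpha)=g_{i-1}(\beta)\}\cap K_i\bigr),$$

where $K_i$ is the rectangle on which the $i$th leading bit of $f$ is 0 and that of $g$ is 1.

For a triangle $D$, define $\varphi_i(D)=\Delta_{i-1}\cup(\Delta_i\cap D)$. Write the triangle $D\cap K_i$ as $\{f'(\alpha)<g'(\beta)\}$, with $f'$ and $g'$ taking values in $[0,1)$. Then

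$$\varphi_i(D)=\{f_{i-1}(\alpha)+f'(\alpha)<g_{i-1}(\beta)+g'(\beta)\},$$

so $\varphi_i(D)$ is a triangle.

We build the new sequence in $\ell$ stages, where stage $i$ ends with $\Delta_i$. The given sequence uses at most $2L$ members $D$ of $\mathcal T\cup\{\Omega\setminus\Delta\}$. Stage $i$ first lists $\varphi_i(D)$ for these members. This is allowed because $\varphi_i(D)\subseteq\Delta_{i-1}\cup D$ for $D\in\mathcal T$, and $\varphi_i(\Omega\setminus\Delta)=\Delta_{i-1}$.

The stage then lists the images under $\varphi_i$ of the given sequence. This is allowed because $D\subseteq D'\cup D''$ implies $\varphi_i(D)\subseteq\varphi_i(D')\cup\varphi_i(D'')$, and $\varphi_i(\emptyset)=\Delta_{i-1}$. The stage has at most $3L$ sets and ends with $\varphi_i(\Omega)=\Delta_i$. □

Consider any map $\xi:\Omega\to\{0,1\}^n$ in which each coordinate depends on only one of $\alpha,\beta$. The *violation set* of an inequality is the set of inputs on which $\xi$ violates it. We call the inequality *local for* $\xi$ if there is a set $W$ of at most $2k$ nodes of $H$ such that, on every input in the violation set, some node of $W$ is overloaded.

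**Lemma 6** *For all sufficiently large $k$ and every such map $\xi$, a refutation of a system of inequalities that are local for $\xi$ has size at least $2^{\varepsilon k/5}$.*

*Proof* A linear function of $\xi(\alpha,\beta)$ is a function of $\alpha$ plus a function of $\beta$. Hence every violation set is a triangle. The violation set of a derived inequality is contained in the union of those of its premises. The violation set of $0\le-1$ is $\Omega$.

We first show, by induction on the tree, that a refutation of size $s$ of any system gives a covering sequence over the violation sets of that system which ends with $\Omega$ and has length at most $s(3\ell)^{\log s}$.

List the violation sets of the $s_0$ inequalities derived at the root. If the root is a leaf, we are done. Otherwise its subtrees have sizes $s_1\le s_2$, and their branching inequalities have complementary violation sets $D_1$ and $D_2$. By induction, the first subtree gives a sequence that ends with $\Omega$ and may use $D_1$. Lemma 5 turns it into a sequence that ends with $D_2$ and does not need $D_1$. Since $s_1\le s/2$, its length is at most

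$$3\ell\, s_1(3\ell)^{\log s_1}\le s_1(3\ell)^{\log s}.$$

We append it, followed by the sequence of the second subtree. The total length is at most $(s_0+s_1+s_2)(3\ell)^{\log s}$, as required.

Now suppose that the system is local, and let $L=s(3\ell)^{\log s}=(6\ell)^{\log s}$. Make each set of the sequence a node, whose children are the sets that cover it. The root is $\Omega$. The leaves are empty sets and at most $2L$ violation sets of local inequalities.

At a leaf of the second type, let $W$ be the corresponding node set. At most $16k$ edges of $H$ are incident with $W$, and their activities and directions form at most $32k$ bits. We split the violation set on these bits, one at a time. By Lemma 2, each split intersects a triangle with a rectangle, so all the resulting sets are triangles. In a nonempty final set, one and the same node of $W$ is overloaded on all inputs. By Lemma 2, its label is a common answer.

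We have obtained a dag of triangles for lifted FLOW with at most $L\cdot2^{32k+3}$ nodes. For large $k$ we have $6\ell\le k^3$. Theorem 3, Lemma 4 and $q\ge k^2$ then give

$$3\log k\cdot\log s+32k+3\ \ge\ \frac{2\varepsilon}3\,k\log k.$$

Therefore $\log s\ge\varepsilon k/5$ for large $k$. □

We apply Lemma 6 to $I(H)$ with unit weights and the map $x(\alpha,\beta)$ of Sect. 2. The optimal value is $\nu=|F|+|V|$. The inequality $\sum_px_p\ge\nu+1$ is never violated, so it is local.

Consider a rank inequality whose set $S'$ lies in one component of $G$. It is violated only if the nodes chosen in that component are dependent. This never happens in the component of $r_e$, because $x_{e,u}+x_{e,v}=1$. In the component of $h_v$ it happens only if $v$ is overloaded. Hence all these inequalities are local, and there are $O(n)$ of them.

Every other rank inequality is a sum of at most $2n$ of these. Deriving such sums where they are used multiplies the size of a proof by at most $4n+1$. So every proof of optimality from (1) has size at least $2^{\varepsilon k/5}/(4n+1)$. Since $n=3|F|=O(k^{8C+2})$, any positive $\delta<1/(8C+2)$ yields our main result.

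**Theorem 7** *There is a constant $\delta>0$ such that, for infinitely many $n$, some instance with $n$ pairs and unit weights has the following properties. Its graph is a forest whose components have at most 25 nodes, its matching matroid is graphic, and every proof of optimality from the rank inequalities has size at least $2^{n^\delta}$.*

## 4 Solving the same instances with edge variables

Add a continuous variable $y_f\ge0$ for each edge $f$ of $G$, and replace (1) by

$$0\le x\le1,\qquad \sum_{f\ni s}y_f=x_p\quad(s\in p\in P),\qquad \sum_{f\ni r}y_f\le1\quad(r\in R). \tag{4}$$

By Hall's theorem and the integrality of the bipartite matching polytope [17], the projection of (4) onto $x$ consists of the nonnegative solutions of (1). So the new variables leave the linear relaxation unchanged.

Consider $I(H)$ and an edge $e=[u,v]$ of $H$. Put $\tau_e=x_e+x_{e,u}+x_{e,v}$, and let $\eta_e$ be the sum of the variables of the edges $[s_{e,u},h_u]$ and $[s_{e,v},h_v]$. All other edges at the six nodes in the pairs of $e$ lead to $r_e,r_{e,u}$ or $r_{e,v}$. Thus (4) implies $2\tau_e\le3+\eta_e$. The inequality

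$$\tau_e\le1+\eta_e \tag{5}$$

clearly holds if $\tau_e\le1$. If $\tau_e\ge2$, it holds because $\tau_e-1\le2\tau_e-3\le\eta_e$. So (5) is a split cut. The constraints of the nodes $h_v$ give $\sum_e\eta_e\le|V|$, and summing (5) over all edges gives $\sum_px_p\le|F|+|V|$. This proves the following.

**Proposition 8** *For the instances of Theorem 7, adding $n/3$ split cuts to (4) makes the value of the linear program equal to the optimal value. The cuts are added in one round, and their disjunctions involve only the pair variables.*

*Remark 9* Join the two nodes of each pair $p$ by an edge of value $1-x_p$, as in the auxiliary graph of [12, Remark 4]. The three pairs of $e$ and the nodes $r_e,r_{e,u},r_{e,v}$ then form a cycle of length nine, and (5) is its blossom inequality. Bodur et al. [2] showed that split cuts can become stronger in an extended formulation of the same relaxation. Here $O(n)$ continuous variables reduce the number of split cuts needed from $2^{n^{\Omega(1)}}$ to at most $n/3$.

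## 5 Generalizing the bound to other formulations

We finally show that the rank inequalities are not the cause of the lower bound. Call an inequality *valid* if the incidence vector of every feasible set satisfies it. The weights must now be chosen after the formulation, since otherwise the formulation could contain $\pi x\le\nu$.

**Theorem 10** *There is a constant $\delta>0$ such that, for infinitely many $n$, some forest with $n$ pairs and components of at most 73 nodes has the following property. For every system $\mathcal F$ of at most $2^{n^\delta}$ valid inequalities in the pair variables, there are weights $\pi\in\{0,1\}^P$ for which every proof of optimality from $\mathcal F$ has size at least $2^{n^\delta}$.*

*Proof* Let $H=(V,F)$ be as in Lemma 2, and form $H'$ by replacing each edge with three parallel copies. We use the instance $I(H')$. It has $n=9|F|$ pairs, and by Lemma 1 its components have at most 73 nodes. Fix a positive $\delta<1/(8C+2)$. For large $k$, we have $n^\delta\le\min\{k/4,\varepsilon k/5\}$.

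For each $e\in F$, choose a copy $\sigma(e)\in\{1,2,3\}$ uniformly and independently. Give weight 1 to the pairs of the chosen copies, and weight 0 to all others. The chosen copies form the instance $I(H)$, so the optimal value is $\nu=|F|+|V|$. Let $\xi(\alpha,\beta)$ agree with $x(\alpha,\beta)$ on the chosen copies and be zero elsewhere. Then $\xi$ never violates $\pi x\ge\nu+1$.

We show that a fixed valid inequality $ax\le b$ fails to be local for $\xi$ with probability less than $2^{-k/4}$. This suffices, because some $\sigma$ then makes all of $\mathcal F$ local, and Lemma 6 applies.

Subsets of feasible sets are feasible, so replacing the negative entries of $a$ by zero preserves validity. It can only enlarge the violation set. We may therefore assume that $a\ge0$. Let $a_{e,j}$ be the largest coefficient among the three pairs of copy $j$ of $e$. Call the $k$ edges of $H$ with the largest values of $\max_ja_{e,j}$ *heavy*, breaking ties arbitrarily, and call the other edges *light*. Let $W$ be the set of ends of the heavy edges, so $|W|\le2k$. Define $Z=\sum_{e\in F}Z_e$, where

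$$Z_e=\begin{cases}\sum_{j\ne\sigma(e)}a_{e,j}&\text{if } e\text{ is heavy},\\[2pt] \sum_{j\ne\sigma(e)}a_{e,j}-a_{e,\sigma(e)}&\text{if } e\text{ is light}.\end{cases}$$

We claim that the inequality is local whenever $Z\ge0$. Take an input on which no node of $W$ is overloaded, and start from the set of pairs selected by $\xi(\alpha,\beta)$. For every active light edge $e$, remove the pair $p_e$ of its chosen copy. For every copy that was not chosen, add its pair of largest coefficient. Only the chosen copies of active heavy edges now have two pairs. These edges point to distinct nodes of $W$, so the resulting set is feasible by Lemma 1. Its value under $a$ is at least $a\,\xi(\alpha,\beta)+Z$. Hence $a\,\xi(\alpha,\beta)\le b-Z\le b$, which proves the claim.

It remains to bound the probability that $Z<0$. Let $\theta$ be the least value of $\max_ja_{e,j}$ over the heavy edges. If $\theta=0$, then $Z\ge0$ always. Otherwise, scale the inequality so that $\theta=1$.

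For a light edge $e$, put $\lambda=a_{e,1}+a_{e,2}+a_{e,3}$. Each $a_{e,j}$ lies in $[0,1]$, and $2^t\le1+t$ on this interval. Therefore

$$\mathbb E\bigl[2^{-Z_e/2}\bigr]=2^{-\lambda/2}\,\mathbb E\bigl[2^{a_{e,\sigma(e)}}\bigr]\le2^{-\lambda/2}\Bigl(1+\frac\lambda3\Bigr)\le1,$$

where the last step uses $1+\lambda/3\le\exp(\lambda/3)$ and $\exp(1/3)<\sqrt2$.

For a heavy edge $e$, we have $Z_e\ge0$ always, and $Z_e\ge1$ with probability at least $2/3$. Thus

$$\mathbb E\bigl[2^{-Z_e/2}\bigr]\le\frac13+\frac2{3\sqrt2}<2^{-1/4}.$$

The variables $Z_e$ are independent, and $k$ edges are heavy. By Markov's inequality, $\Pr[Z<0]\le\mathbb E[2^{-Z/2}]<2^{-k/4}$. □
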